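# A Scale-Free Balanced Penalty Method for Bi-Level Scalarized Split Problems: Almost Sure Convergence without the Zero-Gap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoang, Le and Thang proved that their Adaptive Balanced Penalty algorithm converges to a solution of the convex *Bi-Level Scalarized Split Problem* (BSSP) when the data are exact and the target constraint leaves the optimal value unchanged. They asked for a method that needs no such zero-gap condition. We propose the *Scale-Free Balanced Penalty* (SFBP) method, which uses one noisy sample of values and subgradients per iteration and accepts any Robbins–Monro step sizes. With one fixed parameter schedule, its iterates converge almost surely to a solution under zero gap, under Slater's condition, and on every solvable semialgebraic instance, even one with a duality gap. A second fixed schedule gives convergence on every o-minimal instance with a nonempty bounded solution set, together with $\tilde O(k^{-1/2})$ bounds on objective excess and infeasibility at averaged points. This requires no Lagrange multiplier, error bound, smoothness or uniqueness. The proof rests on a regularization of the penalty weights whose contraction rate is independent of their size.

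**Highlights**

- A single-loop method that solves the BSSP exactly when the gap is positive.
- Almost sure convergence of the whole sequence with noisy values and subgradients.
- Convergent iterates and nearly optimal rates in the same run, with no constraint qualification.

**Keywords:** Multi-objective optimization; Split feasibility problem; Penalty method; Stochastic approximation; O-minimal structure

## 1. Introduction

A decision maker facing several conflicting objectives often supplies both a preference vector and a region $Q$ of acceptable outcomes. Requiring the image of a decision to lie in a given set is a split feasibility condition in the sense of Censor and Elfving (1994). Tuan et al. (2024) brought such conditions into controllable Pareto front learning. Hoang et al. (2026) formulated the problem for one preference vector as the BSSP and introduced the Adaptive Balanced Penalty (ABP) algorithm.

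Their main theorem gives convergence of the whole ABP sequence for convex $C^1$ objectives with exact evaluations. It assumes *zero gap*: deleting the target constraint must not lower the optimal value. For a positive gap they obtain approximate bounds along a subsequence. They leave open exact convergence in that case, as well as the stochastic, non-convex regime.

Convergence of iterates is also delicate in convex bilevel optimization generally. The methods of Cabot (2005) and Solodov (2007) drive the distance to a bounded solution set to zero. Boţ et al. (2025) obtain convergence to a single point for exact proximal-gradient schemes, under Hölderian growth or the summability condition of Attouch and Czarnecki (2010). Zhang et al. (2024) and Song et al. (2026) bound the complexity of reaching small infeasibility and objective excess. Giang-Tran et al. (2025) show that such guarantees alone need not bring the points near a solution.

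With noisy data, rates in value are known from Lan and Zhou (2020) and, at the last iterate when a saddle point exists, from Boob and Khalafi (2024). Almost sure convergence holds for the regularized scheme of Koshal et al. (2013) and for the linearly constrained dynamics of Boţ and Schindler (2026). Applied to a Lagrangian, both need a primal–dual solution. We know of no earlier result giving almost sure convergence of the iterates when constraint values are noisy, solutions are not unique and multipliers do not exist.

Several of our ingredients are classical. Following a regularization path with one step per parameter value goes back to Bakushinskii and Polyak (1974); see also Attouch and Cominetti (1996). Selecting the nearest solution by letting the regularization dominate the penalty error is standard (Vasil'ev, 1981), and case (a) of our main theorem uses that argument. Graña Drummond and Peterzil (2002) used o-minimality to prove convergence of central paths. For general smooth convex data, such paths can fail to converge (Bolte and Pauwels, 2022). We measure penalty weights in the Itakura–Saito divergence.

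**Contributions.**

(i) **A scale-free penalty algorithm.** SFBP follows a deterministic path almost surely on every solvable convex instance, even if the penalty weights diverge (Proposition 4.7). The new tool is Lemma 4.1.

(ii) **Convergence without zero gap.** Theorem 4.8 covers every instance and step-size sequence of the ABP theorem. It also allows a positive gap, nonsmooth objectives and noise of finite variance.

(iii) **Convergence together with rates.** For o-minimal data with a bounded solution set, one run has convergent iterates and $\tilde O(k^{-1/2})$ bounds (Corollary 4.10). To our knowledge this is new even for exact data. The class includes problems that satisfy neither of the conditions used by Boţ et al. (2025).

*Organization.* Sections 2 and 3 fix the setting. Section 4 states the algorithm and the results, which are proved in Appendix A. Section 5 gives examples, and Section 6 discusses limitations.

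## 2. Preliminaries

Throughout, $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ are convex and $\mathcal F=(f_1,\dots,f_m)$. The sets $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ are nonempty, closed and convex. Vector inequalities and logarithms are componentwise, and $\mathbf 1=(1,\dots,1)$. The letter $c$ denotes nonrandom positive constants that may change between occurrences and do not depend on the iteration $k$ or the time $t$.

**Definition 2.1 (Chebyshev scalarization).** Suppose that $z_i^*:=\inf_C f_i$ is finite for every $i$. For $r>0$ with $\sum_i r_i=1$, put
$$s(y):=\max_i r_i(y_i-z_i^*),\qquad \varphi:=s\circ\mathcal F .$$

**Definition 2.2 (Extended downward hull).** Put $Q^+:=Q-\mathbb R^m_+$ and $d_Q(x):=\operatorname{dist}(\mathcal F(x),Q^+)$.

We assume that $Q^+$ is closed, which ABP also needs in order to project onto it. This holds for compact or polyhedral $Q$. It is not automatic, although Hoang et al. state it for all closed convex $Q$: the set $\{y_1>0,\ y_2\le-1/y_1\}$ has downward hull $\{y_2<0\}$.

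**Lemma 2.1.** *The function $d_Q$ is convex.*

*Proof.* If $y'\le y$ and $p\in Q^+$, then $p-(y-y')\in Q^+$. Hence the convex function $\operatorname{dist}(\cdot,Q^+)$ is nondecreasing, and its composition with $\mathcal F$ is convex. ∎

**Definition 2.3 (Definable data).** An expansion of the real field is *o-minimal* if every subset of $\mathbb R$ definable in it is a finite union of points and intervals. A collection of sets and maps is called *definable* if all its members are definable in one such expansion.

We use the following published results.

- **(F1)** An o-minimal expansion of the real field remains o-minimal when $\exp$ is added (Speissegger, 1999).
- **(F2)** A bounded definable curve has a limit at $+\infty$. For each finite $p$, the domain of a definable map splits into finitely many $C^p$ cells on which the map is $C^p$ (van den Dries and Miller, 1996, 4.1 and 4.2).
- **(F3)** If $a,b$ are continuous subanalytic functions on a compact set and $a^{-1}(0)\subset b^{-1}(0)$, then $|b|\le c|a|^\theta$ for some $\theta>0$ (Łojasiewicz's inequality; Bierstone and Milman, 1988, Theorem 6.4).

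By (F1), empirical losses built from squares, hinges, norms, exponentials and logarithms are definable.

## 3. Problem formulation

### 3.1. The BSSP and the zero-gap condition

The problem is
$$\min\ \varphi(x)\quad\text{subject to}\quad x\in C,\quad \mathcal F(x)\in Q^+. \tag{BSSP}$$
Its optimal value is $\varphi^*\ge0$, and its solution set $\Omega$ is assumed nonempty. Put $\varphi_{\rm lb}:=\inf_C\varphi$. The *gap* is $\sigma:=\varphi^*-\varphi_{\rm lb}$.

For $C^1$ objectives, ABP iterates $x^{k+1}=x^k-\lambda_kd^k/\max(\mu_{\rm ABP},\|d^k\|)$, where $\mu_{\rm ABP}>0$ and
$$d^k=\alpha_k\mathbf 1_{\{\varphi(x^k)\ge\varphi_{\rm lb}\}}\varphi'(x^k)+\beta_k(x^k-P_Cx^k)+\gamma_kJ_{\mathcal F}(x^k)^T\big(\mathcal F(x^k)-P_{Q^+}\mathcal F(x^k)\big). \tag{1}$$
Here $\varphi'(x^k)\in\partial\varphi(x^k)$, the three weights stay in a compact subset of $(0,\infty)$, and $\sum\lambda_k=\infty>\sum\lambda_k^2$. A better analysis of this iteration cannot remove the zero-gap condition.

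**Proposition 3.1.** *If $\sigma>0$, the ABP iterates do not converge to a feasible point.*

*Proof.* Suppose they do. Then $d^k$ is bounded, the last two terms in (1) tend to zero, and the indicator is eventually $1$. Choose $x'$ with $\varphi(x')\le\varphi^*-\sigma/2$. The subgradient inequality gives $\liminf\langle d^k,x^k-x'\rangle>0$. Thus, for large $k$,
$$\|x^{k+1}-x'\|^2\le\|x^k-x'\|^2-c\lambda_k+\lambda_k^2 .$$
Summation gives a contradiction. ∎

### 3.2. From the BSSP to a lifted problem

We introduce an outcome variable, as in the explicit formulation of Tuan et al. (2024), and also move the scalarization onto it. Samples of $\mathcal F$ will then enter the search direction linearly. For $u=(x,y)$, set
$$U:=C\times Q^+,\qquad h(u):=\max\{0,s(y)\},\qquad g(u):=\mathcal F(x)-y,$$
$$\widehat\Omega:=\{u\in U:\ g(u)\le0,\ h(u)\le\varphi^*\}.$$

**Lemma 3.2.** *If $u\in U$, $\varepsilon\ge0$ and $g(u)\le\varepsilon\mathbf 1$, then $d_Q(x)\le\sqrt m\,\varepsilon$ and $\varphi(x)\le h(u)+\varepsilon$. In particular, $g(u)\le0$ implies $h(u)\ge\varphi^*$. The closed convex set $\widehat\Omega$ projects onto $\Omega$, and it is bounded if $\Omega$ is bounded.*

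*Proof.* Since $\mathcal F(x)-\varepsilon\mathbf 1\le y$, this vector belongs to $Q^+$, and $s(\mathcal F(x))\le s(y)+\varepsilon$. This proves the inequalities and shows that $\widehat\Omega$ projects into $\Omega$. Conversely, $(x,\mathcal F(x))\in\widehat\Omega$ for $x\in\Omega$. Finally, $z_i^*\le y_i\le z_i^*+\varphi^*/r_i$ on $\widehat\Omega$. ∎

### 3.3. The stability modulus

Fix $x^\circ\in\Omega$ and define
$$\omega(\varepsilon):=\max\{\varphi^*-\varphi(x):\ x\in C,\ \|x-x^\circ\|\le1,\ d_Q(x)\le\varepsilon\}\ge0. \tag{2}$$
By compactness, $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

**Lemma 3.3.** *For $x\in C$ and $\varepsilon>0$,*
$$\varphi^*-\varphi(x)\le\max\{1,\ \|x-x^\circ\|,\ d_Q(x)/\varepsilon\}\;\omega(\varepsilon). \tag{3}$$

*Proof.* Let $K$ be the maximum in (3). By Lemma 2.1, the point $x'=x^\circ+(x-x^\circ)/K$ satisfies the constraints in (2). Convexity gives $\varphi^*-\varphi(x')\ge(\varphi^*-\varphi(x))/K$. ∎

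**Proposition 3.4.** *The following hold as $\varepsilon\downarrow0$.*

(i) *If $\sigma=0$, then $\omega\equiv0$.*

(ii) *We have $\omega(\varepsilon)=O(\varepsilon)$ under Slater's condition $\mathcal F(C)\cap\operatorname{int}Q^+\ne\emptyset$. The same holds if there is a Lagrange multiplier, meaning a vector $v$ with $\varphi(x)+\langle v,\mathcal F(x)-y\rangle\ge\varphi^*$ on $U$.*

(iii) *If $C,Q$ are semialgebraic and each $f_i$ is semialgebraic or real analytic, then $\omega(\varepsilon)=O(\varepsilon^\theta)$ for some $\theta>0$.*

(iv) *If $m=2$, $Q$ is a ball or a box, and $z_i^*<\max_{y\in Q}y_i$ for $i=1,2$, then $\omega(\varepsilon)=O(\sqrt\varepsilon)$.*

*Proof.* (i) In this case $\varphi\ge\varphi^*$ on $C$.

(ii) Given a multiplier, take $y=P_{Q^+}\mathcal F(x)$. Under Slater's condition, choose $x'\in C$ and $\delta>0$ with $\mathcal F(x')+\delta\mathbf 1\in Q^+$. If $x\in C$ and $d_Q(x)\le\varepsilon$, then $\mathcal F(x)-\varepsilon\mathbf 1\in Q^+$, so $(\delta x+\varepsilon x')/(\delta+\varepsilon)$ is feasible. Convexity yields $\varphi^*-\varphi(x)\le\varepsilon(\varphi(x')-\varphi^*)/\delta$.

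(iii) Apply (F3) to $d_Q$ and $\max\{0,\varphi^*-\varphi\}$ on $\{x\in C:\|x-x^\circ\|\le1\}$.

(iv) By (ii), we may assume that Slater's condition fails. The convex set $\mathcal F(C)+\mathbb R^2_+$ then misses $\operatorname{int}Q^+$. Separation gives a unit vector $a\ge0$ with $\langle a,\mathcal F(x)\rangle\ge\langle a,\bar y\rangle$ on $C$, where $\bar y$ maximizes $\langle a,\cdot\rangle$ over $Q$. The hypothesis on $z^*$ excludes coordinate vectors, so $a>0$.

For $x\in C$ with $d_Q(x)\le\varepsilon$, write $\mathcal F(x)=y-v+b$ with $y\in Q$, $v\ge0$ and $\|b\|\le\varepsilon$. Then
$$\langle a,\bar y-y\rangle+\langle a,v\rangle\le\varepsilon,$$
and both terms are nonnegative. Hence $v=O(\varepsilon)$. For a box, $\bar y-y=O(\varepsilon)$. For a ball of radius $R$, we have $\|\bar y-y\|^2\le2R\langle a,\bar y-y\rangle$. In both cases $\mathcal F(x)=\bar y+O(\sqrt\varepsilon)$. Taking $x=x^\circ$ and $\varepsilon=0$ gives $s(\bar y)=\varphi^*$. Since $s$ is Lipschitz, the claim follows. ∎

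## 4. Algorithm and convergence analysis

### 4.1. Algorithm and assumptions

Fix a starting point $u^0\in U$. For penalty weights $w\in(0,\infty)^m$, write
$$q(u):=\tfrac12\|u-u^0\|^2,\qquad W:=1+\sum_iw_i,\qquad B_i(w):=m\log W-\frac W{w_i}. \tag{4}$$
Given positive functions $\mu=\mu(t)$ and $\rho=\rho(t)$, define
$$L_t(u,w):=h(u)+\langle w,g(u)\rangle+(\rho+\mu W)\,q(u), \tag{5}$$
$$T_t(u,w):=g(u)+\mu\big(q(u)\mathbf 1-B(w)\big). \tag{6}$$
The method descends $L_t$ in $u$ and adjusts $w$ according to $T_t$. The first part of $B$ restrains the total weight. The second keeps individual weights from becoming negligible.

**Definition 4.1 (Admissible schedule).** Positive $C^1$ functions $\mu,\rho$ on $[3,\infty)$ form an *admissible schedule* if $t|\dot\mu|/\mu$ and $t|\dot\rho|/\rho$ are bounded and, as $t\to\infty$,
$$\rho\to0,\qquad \frac{\mu\log t}{\rho}\to0,\qquad \frac{\rho\log t}{t^2\mu^3}\to0. \tag{7}$$

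Multiplying the last two limits shows that $t\mu\to\infty$. Two admissible schedules are
$$\text{slow:}\quad \mu=\frac1{\sqrt t},\ \ \rho=\frac1{\log t};\qquad\qquad \text{fast:}\quad \mu=\frac{\log^2t}{t},\ \ \rho=\frac{\log^4t}{t}.$$

**Assumption 1.**

- **(H1)** The data are as in Section 2, and $\Omega\neq\emptyset$.
- **(H2)** The nonrandom steps $\lambda_k>0$ satisfy $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$.
- **(H3)** The schedule is admissible.
- **(H4)** Let $\mathcal G_k$ be the history before the $k$th sample, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal G_k]$. At $x^k$ the oracle returns $F^k\in\mathbb R^m$ and $J^k\in\mathbb R^{m\times n}$. We require that $\mathbb E_kF^k=\mathcal F(x^k)$, that row $i$ of $\mathbb E_kJ^k$ belong to $\partial f_i(x^k)$, and that
$$\mathbb E_k\big(\|F^k\|^2+\|J^k\|^2\big)\le cM_k^2 .$$
Here $M_k$ is a $\mathcal G_k$-measurable number available to the method, with $1\le M_k\le\bar M(\|x^k\|)$ for some finite nondecreasing function $\bar M$.

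Neither $c$ nor $\bar M$ has to be known. With exact evaluations, $M_k=1+\|F^k\|+\|J^k\|$ always works, so no growth condition is imposed. If the second moments are bounded on $C$, take $M_k=1$.

**Algorithm 1 (Scale-free balanced penalty method).** Start from $u^0$, $w^0=\mathbf 1$ and $t_0=3$. For $k=0,1,\dots$, with $u^k=(x^k,y^k)$:

1. Set $\mu_k=\mu(t_k)$, $\rho_k=\rho(t_k)$ and $W_k=1+\sum_iw_i^k$. Choose a $\mathcal G_k$-measurable $h'_k\in\partial h(u^k)$.
2. Sample $F^k,J^k$ and form
$$\ell^k=h'_k+\big((J^k)^Tw^k,\,-w^k\big)+(\rho_k+\mu_kW_k)(u^k-u^0),$$
$$T^k=F^k-y^k+\mu_k\big(q(u^k)\mathbf 1-B(w^k)\big).$$
3. Set $\eta_k=M_k+q(u^k)+\mu_k\log W_k$ and $\tau_k=\lambda_k/\eta_k$.
4. Update
$$u^{k+1}=P_U\Big(u^k-\frac{\tau_k}{W_k}\ell^k\Big),\qquad w_i^{k+1}=w_i^k\exp\Big(\frac{\tau_kw_i^k}{W_k}T_i^k\Big),\qquad t_{k+1}=t_k+\tau_k .$$

As in ABP, an iteration costs one oracle call and one projection onto each of $C$ and $Q^+$. The value $\varphi_{\rm lb}$ is not needed.

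### 4.2. Convergence results

Assumption 1 is in force from now on. Put $u^*:=P_{\widehat\Omega}(u^0)$.

#### 4.2.1. Key gradient inequalities

Let $\chi(a):=a-1-\log a\ge0$. For $p=(p_0,p_1,\dots,p_m)\in\mathbb R^{n+m}\times\mathbb R^m$, define
$$V(p):=\tfrac12\|p_0\|^2+\sum_{i=1}^m\chi(e^{-p_i}),\qquad \Psi:=\log(1+V). \tag{8}$$
Both functions are coercive and vanish only at $0$. The next three lemmas are proved in Appendix A.1.

**Lemma 4.1 (Balance inequality).** *For all $w,\tilde w>0$,*
$$\langle B(w)-B(\tilde w),\,w-\tilde w\rangle\ge W\sum_i\chi(\tilde w_i/w_i). \tag{9}$$

**Lemma 4.2.** *Let $w,\tilde w>0$, $u\in U$ and $\ell\in\partial_uL_t(u,w)$. Let $\tilde u$ minimize $L_t(\cdot,\tilde w)$ over $U$. With $p=(u-\tilde u,\log w-\log\tilde w)$,*
$$\langle\ell,u-\tilde u\rangle-\langle T_t(u,w)-T_t(\tilde u,\tilde w),\,w-\tilde w\rangle\ \ge\ \mu WV(p)+\tfrac\rho2\|p_0\|^2. \tag{10}$$

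*The factor $W$ on the right cancels the division by $W_k$ in Algorithm 1. The contraction rate is therefore $\mu$, however large the weights are.*

**Lemma 4.3.** *For all $u\in U$ and $w>0$, with $c$ independent of both,*
$$L_t(u,w)-L_t(u^*,w)-\langle w,T_t(u,w)\rangle\ge h(u)-\varphi^*+\rho\big(q(u)-q(u^*)\big)+\mu(3W-c). \tag{11}$$

#### 4.2.2. The balanced path and the Lyapunov function

The results of this subsection are proved in Appendix A.2.

**Lemma 4.4 (Balanced path).** *For each $t\ge3$ there is exactly one pair $(\hat u(t),\hat w(t))\in U\times(0,\infty)^m$ such that $\hat u$ minimizes $L_t(\cdot,\hat w)$ over $U$ and $T_t(\hat u,\hat w)=0$. With $\hat W=1+\sum_i\hat w_i$, it satisfies*
$$h(\hat u)+\rho q(\hat u)\le\varphi^*+\rho q(u^*)+c\mu,\qquad g(\hat u)\le c\mu\log t\,\mathbf 1,\qquad q(\hat u)+\log\hat W\le c\log t. \tag{12}$$

Write $\hat\xi(t):=(\hat u(t),\log\hat w(t))$, $\xi^k:=(u^k,\log w^k)$ and $p^k:=\xi^k-\hat\xi(t_k)$.

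**Lemma 4.5 (Speed of the path).** *For $3\le t\le\tilde t$,*
$$\|\hat\xi(\tilde t)-\hat\xi(t)\|\le c\int_t^{\tilde t}\nu,\qquad\text{where}\quad \nu(t):=\frac1t\sqrt{\frac{\rho\log t}{\mu}}=o(\mu(t)). \tag{13}$$

*The path thus moves more slowly than the iterates contract towards it.*

**Lemma 4.6 (Lyapunov inequality).** *There are random variables $\zeta_k$ such that $\sum\zeta_k$ converges almost surely and*
$$\Psi(p^{k+1})\le\Psi(p^k)-\tau_k\mu_k\big(1-e^{-\Psi(p^k)}\big)+c\int_{t_k}^{t_{k+1}}\nu+\zeta_k. \tag{14}$$

**Proposition 4.7 (Tracking).** *Almost surely, $t_k\to\infty$, $\sum\tau_k\mu_k=\infty$ and $p^k\to0$.*

#### 4.2.3. Convergence theorems

**Theorem 4.8 (Global convergence).** *Suppose that at least one of the following holds:*

(a) *$\omega(\mu(t)\log t)=o(\rho(t))$;*

(b) *$\Omega$ is bounded and $C,Q,\mathcal F,\mu,\rho$ are definable;*

(c) *$\Omega$ is a singleton.*

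*Then $x^k$ converges almost surely to a nonrandom point $x^\infty\in\Omega$, which depends on neither the steps nor the oracle. In case (a), $u^k\to u^*$. If $\Omega$ is only assumed bounded, then $\operatorname{dist}(x^k,\Omega)\to0$ almost surely.* (Proof in Appendix A.3.)

To state rates, divide the iterations into consecutive blocks, closing each block as soon as its sum of $\tau_j\mu_j$ reaches $1$. Let $\bar x^k$ be the average of the $x^j$ in the last block completed before iteration $k$, with weights proportional to $\tau_j/W_j$.

**Theorem 4.9 (Rates).** *Under Assumption 1 alone, almost surely $\|\bar x^k-x^k\|\to0$ and, for all large $k$,*
$$\varphi(\bar x^k)-\varphi^*\le c\rho(t_k),\qquad d_Q(\bar x^k)\le c\mu(t_k)\log t_k. \tag{15}$$
*In cases (a)–(c) of Theorem 4.8, $t_k\asymp\sum_{j<k}\lambda_j$ almost surely.* (Proof in Appendix A.4.)

The two corollaries below are proved in Appendix A.5.

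**Corollary 4.10 (Choice of schedule).**

(i) *With the slow schedule, $x^k$ converges almost surely to a solution whenever $\omega(\varepsilon)\log(1/\varepsilon)\to0$. This includes all cases of Proposition 3.4.*

(ii) *With either the slow or the fast schedule, the same conclusion holds if $\omega(\varepsilon)=O(\varepsilon)$, if $\Omega$ is a singleton, or if $\Omega$ is bounded and $C,Q,\mathcal F$ are definable.*

(iii) *In the cases of (ii), the fast schedule with $\lambda_k=1/(\sqrt{k+2}\,\log(k+2))$ also gives, almost surely,*
$$\varphi(\bar x^k)-\varphi^*\le O\Big(\frac{\log^5k}{\sqrt k}\Big),\qquad d_Q(\bar x^k)=O\Big(\frac{\log^4k}{\sqrt k}\Big).$$

(iv) *For every instance satisfying (H1), some admissible schedule satisfies condition (a).*

The exponent $1/2$ in (iii) is the minimax exponent of stochastic convex minimization even without a target constraint (Nemirovski and Yudin, 1983).

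**Corollary 4.11 (Dependence on the preference).** *Suppose that $C$ is bounded and $C,Q,\mathcal F$ are definable. Use the same $u^0$ and the same slow or fast schedule for all $r$. Then $r\mapsto x^\infty(r)$ is definable. For each finite $p$, it is $C^p$ on every cell of a finite partition of the open simplex.*

*Independent noisy runs therefore converge to values of one piecewise smooth solution map, which can serve as the target of a hypernetwork.*

**Table 1.** Guarantees that the whole sequence converges to a solution.

| Setting | ABP | SFBP, slow | SFBP, fast |
|---|---|---|---|
| Oracle | exact, $C^1$ | noisy, nonsmooth | noisy, nonsmooth |
| $\sigma=0$ | yes | yes | yes |
| $\sigma>0$, Slater point or multiplier | no | yes | yes |
| $\sigma>0$, unique solution | no | yes | yes |
| $\sigma>0$, definable, $\Omega$ bounded | no | yes | yes |
| $\sigma>0$, semialgebraic, $\Omega$ unbounded | no | yes | not proved |

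## 5. Examples

**The convex benchmarks.** Hoang et al. report a positive gap on 11 of 50 preference rays for CVX1 and on 6 of 50 for CVX2. By Proposition 3.1, ABP with bounded weights cannot converge to a solution on those rays. The points $0.4$ and $(2.5,2.5)$ are Slater points for the two problems. Corollary 4.10(ii)–(iii) therefore applies to every positive preference vector.

In the next two examples, $r=(1/2,1/2)$.

**A flat constraint.** Let $C=[-1/2,1/2]^2$, $Q=\{(1,0)\}$ and $f_1(x)=x_1$. Let $f_2(x)=e^{-1/|x_1|}$ for $0<|x_1|\le1/2$, extended by $0$ at $x_1=0$ and by its tangents for $|x_1|>1/2$. Then $\Omega=\{0\}\times[-1/2,1/2]$, and $\omega(\varepsilon)=1/(2\log(1/\varepsilon))$ for small $\varepsilon$. Hence there is no multiplier and no Hölderian error bound. Moreover, for small $\varepsilon$,
$$\sup_{x\in C}\big\{-\varepsilon x_1-\tfrac12d_Q(x)^2\big\}\ge\frac{\varepsilon}{\log(1/\varepsilon)}-\frac{\varepsilon^2}2 .$$
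For the penalty $\frac12d_Q^2$ on $C$, the Attouch–Czarnecki series in the convergence theorems of Boţ et al. (2025) thus diverges at least as fast as $\sum1/(k\log k)$. The data are definable, so Corollary 4.10(ii)–(iii) applies.

**A duality gap.** The following is a version of Duffin's classical example. Let $C=\mathbb R^2$, $Q=\{(2,0)\}$, $f_1(x)=\max\{0,1+x_2\}$ and $f_2(x)=\|x\|-x_1$. Then $\Omega=[0,\infty)\times\{0\}$ and $\varphi^*=1/2$. Along $(x_1,-1)$ with $x_1\to\infty$, both $\varphi$ and $d_Q$ tend to zero. So $\inf(\varphi+\kappa d_Q)=0$ for every penalty weight $\kappa\ge0$. The data are semialgebraic, and SFBP with the slow schedule converges to a solution.

## 6. Conclusion

SFBP answers the request of Hoang et al. (2026) for exact convergence without zero gap, and it does so with stochastic evaluations.

*Summary of results.* One fixed schedule covers zero gap, Slater's condition, unique solutions, all semialgebraic instances, and definable instances with bounded solution set. A second covers the classes indicated in Table 1 at a nearly optimal rate.

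*The balancing technique.* Inequality (9) controls relative errors in the penalty weights. The analysis therefore needs no bounded multiplier.

*Limitations and future work.* We do not prove that one schedule works for every convex instance, since the schedule in Corollary 4.10(iv) depends on $\omega$. The rates are asymptotic, concern averaged points, and may have large instance-dependent constants. For the slow schedule, the objective bound decays only logarithmically. Non-convex objectives and numerical performance are not addressed.

## Appendix A. Full proofs for Section 4

### A.1. Technical lemmas (Lemmas 4.1–4.3)

We first record some bounds for (8). Since $2\log a\le a$, we have $a\le2+2\chi(a)$ and $|1-a|\le1+2\chi(a)$. The gradient of $V$ is $(p_0,(1-e^{-p_i})_i)$, and its Hessian is diagonal with entries $1$ and $e^{-p_i}$. Therefore
$$\|\nabla V\|\le(m+2)(1+V),\qquad \|\nabla\Psi\|\le m+2,\qquad \nabla^2\Psi\preceq\frac{\nabla^2V}{1+V}\preceq2I. \tag{16}$$

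**Lemma 4.1.** *Role: supplies the weight part of (10).*

*Proof.* Put $a_i=\tilde w_i/w_i$ and $a=\tilde W/W$, where $\tilde W=1+\sum_i\tilde w_i$. Since $\sum_i(w_i-\tilde w_i)=W-\tilde W$, the left side of (9) divided by $W$ equals
$$m(a-1)\log a+\sum_i\Big(\frac a{a_i}+a_i-a-1\Big).$$
The $i$th summand is $\chi(a/a_i)+\chi(a_i)-\chi(a)$. It remains to use $\chi(a/a_i)\ge0$ and
$$(a-1)\log a-\chi(a)=a\log a-a+1\ge0. \qquad ∎$$

**Lemma 4.2.** *Role: used for the existence, speed and tracking of the path.*

*Proof.* Strong convexity gives
$$\langle\ell,u-\tilde u\rangle\ge L_t(u,w)-L_t(\tilde u,w)+\tfrac12(\rho+\mu W)\|p_0\|^2 .$$
The function $L_t$ is affine in $w$, with gradient $g+\mu q\mathbf 1=T_t+\mu B$. Since $L_t(u,\tilde w)\ge L_t(\tilde u,\tilde w)$,
$$\begin{aligned}L_t(u,w)-L_t(\tilde u,w)&\ge[L_t(u,w)-L_t(u,\tilde w)]-[L_t(\tilde u,w)-L_t(\tilde u,\tilde w)]\\&=\langle T_t(u,w)-T_t(\tilde u,\tilde w),w-\tilde w\rangle+\mu\langle B(w)-B(\tilde w),w-\tilde w\rangle .\end{aligned}$$
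Apply (9), noting that $\tilde w_i/w_i=e^{-p_i}$. ∎

**Lemma 4.3.** *Role: used in (12) and in Theorem 4.9.*

*Proof.* By (5) and (6),
$$L_t(u,w)-\langle w,T_t(u,w)\rangle=h(u)+(\rho+\mu)q(u)+\mu\langle w,B(w)\rangle .$$
Also, $L_t(u^*,w)\le\varphi^*+(\rho+\mu W)q(u^*)$. The quantity $\langle w,B(w)\rangle=m(W-1)\log W-mW$ grows superlinearly in $W\ge1$, so it is at least $(q(u^*)+3)W-c$. Combining these facts gives (11). ∎

### A.2. Lyapunov analysis (Lemmas 4.4–4.6, Proposition 4.7)

**Lemma 4.4.** *Role: constructs the path followed by the iterates.*

*Proof. Step 1: existence and uniqueness.* Fix $t$. Let $u(w)$ be the minimizer of the strongly convex function $L_t(\cdot,w)$ over $U$. It is locally bounded in $w$ and unique, hence continuous. Optimality provides $\ell\in\partial_uL_t(u(w),w)$ with $\langle\ell,u(w)-u'\rangle\le0$ for all $u'\in U$. By (10), the continuous map $\Theta(w):=T_t(u(w),w)$ satisfies
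$$\langle\Theta(w)-\Theta(\tilde w),w-\tilde w\rangle\le-\mu W\sum_i\chi(\tilde w_i/w_i). \tag{17}$$
Thus $\Theta$ has at most one zero.

Let $K=[\delta,1/\delta]^m$ with $0<\delta<1$. Brouwer's theorem gives a fixed point $w=P_K(w+\Theta(w))$. Since $\mathbf 1\in K$, it satisfies $\langle\Theta(w),w-\mathbf 1\rangle\ge0$. Taking $\tilde w=\mathbf 1$ in (17) yields
$$\mu W\sum_i\chi(1/w_i)\le\langle\Theta(\mathbf 1),w-\mathbf 1\rangle\le W\|\Theta(\mathbf 1)\|_1 .$$
This confines $w$ to a compact subset of $(0,\infty)^m$ that is independent of $\delta$. For small $\delta$, the point $w$ is interior to $K$, and then $\Theta(w)=0$.

*Step 2: bounds.* At $(\hat u,\hat w)$ the left side of (11) is nonpositive, so
$$h(\hat u)+\rho q(\hat u)+3\mu\hat W\le\varphi^*+\rho q(u^*)+c\mu .$$
This proves the first bound in (12). As $h\ge0$, it also gives $\hat W\le c/\mu\le ct$. The equation $T_t=0$ gives
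$$g_i(\hat u)+\mu q(\hat u)\le m\mu\log\hat W,$$
which proves the second bound.

If $q(\hat u)\le m\log\hat W$, the third bound follows. Otherwise $g(\hat u)\le0$, so $h(\hat u)\ge\varphi^*$ by Lemma 3.2. The first bound then gives $q(\hat u)\le q(u^*)+c\mu/\rho\le c$. ∎

**Lemma 4.5.** *Role: bounds the effect of changing the parameters.*

*Proof.* Fix $t$, let $\tilde t\to t$ from either side, and put $\varepsilon=|\tilde t-t|/t$. Write $(u,w)$ for the path at $t$, and mark quantities at $\tilde t$ with a tilde. Put $p=\hat\xi(t)-\hat\xi(\tilde t)$. For small $\varepsilon$, admissibility gives $|\tilde\mu-\mu|\le c\varepsilon\tilde\mu$ and $|\tilde\rho-\rho|\le c\varepsilon\tilde\rho$.

Choose $\ell_0\in\partial_uL_t(u,w)$ with $\langle\ell_0,u-\tilde u\rangle\le0$. Then
$$\ell_0+\big(\tilde\rho-\rho+(\tilde\mu-\mu)W\big)(u-u^0)\in\partial_uL_{\tilde t}(u,w),$$
$$T_{\tilde t}(u,w)=(\tilde\mu-\mu)\big(q(u)\mathbf 1-B(w)\big).$$
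By (12), $\|u-u^0\|\le c\sqrt{\log t}$ and $w_i|q(u)-B_i(w)|\le cW\log t$. Since $w_i-\tilde w_i=w_i(1-e^{-p_i})$, inequality (10) at time $\tilde t$ gives
$$\tilde\mu WV(p)+\tfrac{\tilde\rho}2\|p_0\|^2\le c\varepsilon\tilde\rho\sqrt{\log t}\,\|p_0\|+c\varepsilon\tilde\mu W\log t\,\|\nabla V(p)\| .$$
The first term on the right is at most $\frac{\tilde\rho}2\|p_0\|^2+c\varepsilon^2\tilde\rho\log t$. Dividing by $\tilde\mu W$ and using $W\ge1$, we obtain
$$V(p)\le c\varepsilon^2\frac{\rho\log t}\mu+c\varepsilon\log t\,\|\nabla V(p)\|. \tag{18}$$

By (16), this forces $V(p)\to0$, and hence $p\to0$, as $\tilde t\to t$. Near zero, $V(p)\ge\|p\|^2/4$ and $\|\nabla V(p)\|\le2\|p\|$. Since $\log t\le c\rho/\mu$, inequality (18) now yields
$$\|p\|\le c\varepsilon\Big(\sqrt{\rho\log t/\mu}+\log t\Big)\le c\,\nu(t)\,|\tilde t-t|$$
for $\tilde t$ close enough to $t$. The pointwise Lipschitz constant of $\hat\xi$ is thus bounded everywhere by the continuous function $c\nu$, which gives the integral bound. The last limit in (7) says that $\nu=o(\mu)$. ∎

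**Lemma 4.6.** *Role: the recursion behind Proposition 4.7.*

*Proof. Step 1: noise.* Put
$$D^k:=W_k^{-1}\big(-\ell^k,\ (w_i^kT_i^k)_i\big).$$
We have $\|h_k'\|\le1$, $\|w^k\|\le W_k$ and $w_i^k|B_i(w^k)|/W_k\le1+m\log W_k$. Also, $\|u^k-u^0\|\le1+q(u^k)$, and $\mu,\rho$ are bounded. Hence (H4) gives
$$\mathbb E_k\|\tau_kD^k\|^2\le c\lambda_k^2 .$$
By (H2), $\sum\tau_k^2\|D^k\|^2<\infty$ almost surely. We also obtain the following fact.

**(N)** If the vectors $v^k$ are $\mathcal G_k$-measurable and, almost surely, $\|v^k\|\le c$ for all large $k$, then $\sum\tau_k\langle v^k,D^k-\mathbb E_kD^k\rangle$ converges almost surely.

Indeed, replace $v^k$ by zero whenever $\|v^k\|>c$. This changes finitely many terms and produces a martingale bounded in $L^2$.

*Step 2: descent.* By (H4), $\mathbb E_k\ell^k\in\partial_uL_{t_k}(u^k,w^k)$ and $\mathbb E_kT^k=T_{t_k}(u^k,w^k)$. Taking $(\tilde u,\tilde w)=(\hat u(t_k),\hat w(t_k))$ in (10) gives
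$$\langle\nabla V(p^k),\mathbb E_kD^k\rangle\le-\mu_kV(p^k). \tag{19}$$
Projection onto $U$ does not increase the distance to $\hat u(t_k)$. Together with (16), this yields
$$\Psi\big(\xi^{k+1}-\hat\xi(t_k)\big)\le\Psi(p^k+\tau_kD^k)\le\Psi(p^k)+\tau_k\langle\nabla\Psi(p^k),D^k\rangle+\tau_k^2\|D^k\|^2 .$$
Replacing $\hat\xi(t_k)$ by $\hat\xi(t_{k+1})$ on the left costs at most $c\int_{t_k}^{t_{k+1}}\nu$, by (13) and (16). Now (19) and the identity $V/(1+V)=1-e^{-\Psi}$ give (14) with
$$\zeta_k=\tau_k\langle\nabla\Psi(p^k),D^k-\mathbb E_kD^k\rangle+\tau_k^2\|D^k\|^2 .$$
The series $\sum\zeta_k$ converges almost surely by Step 1. ∎

**Proposition 4.7.** *Role: reduces convergence of the iterates to convergence of the path.*

*Proof.* Work on the event that $\sum\zeta_k$ converges, and write $\Psi_k=\Psi(p^k)$.

*Step 1.* Suppose that $t_k$ is bounded. Summing (14) shows that $\Psi_k$ is bounded. Then $p^k$ and $\hat\xi(t_k)$ are bounded, and so are $\xi^k$ and $\eta_k$. This gives $\sum\tau_k=\sum\lambda_k/\eta_k=\infty$, a contradiction. Hence $t_k\to\infty$. Eventually $\tau_k\mu_k\ge\tau_k/t_k\ge\log(t_{k+1}/t_k)$, so $\sum\tau_k\mu_k=\infty$.

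*Step 2.* Since $\tau_k\le\lambda_k\to0$, we have $\mu(t)/\mu_k\to1$ uniformly for $t\in[t_k,t_{k+1}]$. Thus
$$\int_{t_k}^{t_{k+1}}\nu=o(\tau_k\mu_k). \tag{20}$$
So there are $\varepsilon_k\ge0$ with $\varepsilon_k\to0$ and
$$\Psi_{k+1}\le\Psi_k-\tau_k\mu_k(1-e^{-\Psi_k}-\varepsilon_k)+\zeta_k .$$

Fix $\delta>0$. Choose $k_0$ such that, for all $k'\ge k\ge k_0$,
$$\varepsilon_k\le\tfrac12(1-e^{-\delta}),\qquad \tau_k\mu_k\varepsilon_k\le\delta,\qquad \Big|\sum_{j=k}^{k'}\zeta_j\Big|\le\delta .$$
Some $k_1\ge k_0$ has $\Psi_{k_1}<\delta$, since otherwise $\Psi_k\to-\infty$. For $k>k_1$, let $j<k$ be the last index with $\Psi_j<\delta$. The middle term of the recursion contributes at most $\delta$ at step $j$, and it is nonpositive at steps $j+1,\dots,k-1$. Hence $\Psi_k\le3\delta$. It follows that $\Psi_k\to0$ and $p^k\to0$. ∎

### A.3. Global convergence: proof of Theorem 4.8

By Proposition 4.7, it suffices to study the path $\hat u(t)=(\hat x(t),\hat y(t))$, which depends on neither the steps nor the oracle. By (12),
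$$\limsup_{t\to\infty}\ \max\{h(\hat u)-\varphi^*,\,g_1(\hat u),\dots,g_m(\hat u)\}\le0. \tag{21}$$
Every cluster point of $\hat u$ at infinity therefore lies in $\widehat\Omega$.

*Case (a).* Put $\varepsilon=\mu\log t$. Lemma 3.2 and (12) give $d_Q(\hat x)\le c\varepsilon$ and $\varphi(\hat x)\le h(\hat u)+c\varepsilon$. By the first bound in (12) and by (3),
$$\rho\big(q(\hat u)-q(u^*)\big)\le\varphi^*-\varphi(\hat x)+c\varepsilon\le c\big(1+\sqrt{q(\hat u)}\big)\,\omega(\varepsilon)+c\varepsilon .$$
Both $\omega(\varepsilon)$ and $\varepsilon$ are $o(\rho)$. Hence $\hat u$ is bounded and $\limsup q(\hat u)\le q(u^*)$. The only point of $\widehat\Omega$ with $q\le q(u^*)$ is $u^*$, so $\hat u(t)\to u^*$.

*Bounded $\Omega$.* Regard the maximum in (21) as a convex function of $u\in U$. Its zero sublevel set is $\widehat\Omega$, which is nonempty and bounded. A closed proper convex function with one nonempty bounded sublevel set has only bounded sublevel sets (Rockafellar, 1970, Corollary 8.7.1). Thus $\hat u$ is bounded and $\operatorname{dist}(\hat x(t),\Omega)\to0$. This proves the last assertion and case (c).

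*Case (b).* By (F1), we may assume that $\log$ is definable too. The graph of $t\mapsto(\hat u(t),\hat w(t))$ is described by the first-order formula
$$t\ge3,\quad u\in U,\quad w>0,\quad T_t(u,w)=0,\quad \forall u'\in U:\ L_t(u,w)\le L_t(u',w).$$
Hence $\hat u$ is a bounded definable curve. It converges by (F2), and its limit belongs to $\widehat\Omega$. ∎

### A.4. Rates: proof of Theorem 4.9

All statements below hold almost surely. Write $\{a,\dots,b-1\}$ for a block. Sums over $j$ run over this block, and $o(1)$ refers to $a\to\infty$. The start of the block containing $j$ is $\mathcal G_j$-measurable, so coefficients depending on it are allowed in (N). We use repeatedly that the block sums of a convergent series are $o(1)$. Put $\pi_j=\tau_j/W_j$, and let $\bar u$ be the $\pi$-weighted average of the $u^j$ over the block.

*Step 1: variation within a block.* Eventually $1\le\sum\tau_j\mu_j\le2$. Since $t\mu\to\infty$,
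$$\log(t_b/t_a)\le\sum\tau_j/t_j=o(1).$$
Thus $\mu_j$, $\rho_j$ and $\log t_j$ vary by a factor $1+o(1)$ over two consecutive blocks. Proposition 4.7, (13) and (20) give
$$\max_{a\le j\le b}\|\xi^j-\xi^a\|=o(1). \tag{22}$$
In particular, $\|\bar x^k-x^k\|\to0$. Proposition 4.7 and (12) also give $\log W_j\le c\log t_j$ for large $j$.

*Step 2: feasibility.* Fix $i$, and put $\theta_j=\pi_jw_i^jT_i^j$ and $\beta_j=w_i^a/w_i^j$. By (22), $\beta_j=1+o(1)$ for $a\le j\le b$. The $\theta_j$ are square summable, because they are coordinates of $\tau_jD^j$. Also,
$$\beta_j-\beta_{j+1}=\beta_j(1-e^{-\theta_j})=\beta_j\theta_j+O(\theta_j^2).$$
Telescoping gives $\sum\beta_j\theta_j=o(1)$. By (N), $\sum\beta_j\mathbb E_j\theta_j=o(1)$ as well. Written out, this is
$$w_i^a\sum\pi_j\big(g_i(u^j)+\mu_jq(u^j)-m\mu_j\log W_j\big)+\sum\tau_j\mu_j\beta_j=o(1).$$
The second sum is at least $1-o(1)$, so the first is eventually negative. Jensen's inequality gives
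$$g(\bar u)\le c\mu_a\log t_a\,\mathbf 1. \tag{23}$$

*Step 3: optimality.* Put
$$Z_j=\tfrac12\|u^j-u^*\|^2+\sum_i\log w_i^j,\qquad N=1+\|u^a-u^*\| .$$
The updates imply
$$\pi_j\big(\langle\ell^j,u^j-u^*\rangle-\langle w^j,T^j\rangle\big)\le Z_j-Z_{j+1}+\tfrac12\tau_j^2\|D^j\|^2 .$$
By (22), the right sides sum to at most $o(1)N$. The left side equals $-N\tau_j\langle v^j,D^j\rangle$, where $v^j=(u^j-u^*,\mathbf 1)/N$ eventually has norm at most $1+\sqrt m$. By (N), replacing $\ell^j$ and $T^j$ by their conditional means changes the sum by $o(1)N$.

Strong convexity gives
$$\langle\mathbb E_j\ell^j,u^j-u^*\rangle\ge L_{t_j}(u^j,w^j)-L_{t_j}(u^*,w^j)+\tfrac12\mu_jW_j\|u^j-u^*\|^2 .$$
Combining this with (11), we obtain
$$\sum\pi_j\big(h(u^j)-\varphi^*-\rho_jq(u^*)-c\mu_j\big)+\sum\tau_j\mu_j\big(3+\tfrac12\|u^j-u^*\|^2\big)\le o(1)N .$$
For late blocks, $N\le2+\|u^j-u^*\|\le3+\frac12\|u^j-u^*\|^2$. The second sum is therefore at least $N$, and the first is eventually negative. Jensen's inequality yields $h(\bar u)\le\varphi^*+c\rho_a$. Together with (23), Lemma 3.2 and Step 1, this proves (15).

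*Step 4: the clock.* In cases (a)–(c), $\hat u$ is bounded by Appendix A.3, and hence so is $u^k$. Also $\mu_k\log W_k\to0$. Thus $1\le\eta_k\le\sup_j\eta_j<\infty$, which gives $t_k\asymp\sum_{j<k}\lambda_j$. ∎

### A.5. Proofs of Corollaries 4.10 and 4.11

*Proof of Corollary 4.10.* (i) For the slow schedule, $\varepsilon=\mu\log t$ satisfies $\log(1/\varepsilon)\sim\frac12\log t$. Hence condition (a) holds.

(ii) If $\omega(\varepsilon)=O(\varepsilon)$, condition (a) follows from (7). The other two cases are (c) and (b), because both schedules become definable after $\exp$ is added by (F1).

(iii) These steps satisfy (H2), and $\sum_{j<k}\lambda_j\asymp\sqrt k/\log k$. Substitute into (15).

(iv) Take $\mu=t^{-1/2}$. The function $\psi(t)=\omega(\mu\log t)+\mu\log t$ tends to zero. Choose $s_1\ge3$ and $s_{j+1}\ge4s_j$ such that $\psi\le4^{-j}$ on $[s_j,\infty)$. Let $\rho$ start at $1$, halve on each $[s_j,2s_j]$ along a rescaled copy of one smooth transition, and be constant elsewhere. Then $t|\dot\rho|/\rho$ is bounded, $\rho\to0$ and $\psi=o(\rho)$. The schedule is admissible and satisfies (a). ∎

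*Proof of Corollary 4.11.* The feasible set is nonempty, compact and independent of $r$, so case (b) applies to every $r$. The formula in Appendix A.3 is definable jointly in $(r,t)$. The limit as $t\to\infty$ is again given by a first-order formula. Apply (F2). ∎
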